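\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,booktabs,tcolorbox,cite}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{assum}[thm]{Assumption}
\newtheorem{rem}[thm]{Remark}

\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\Exp}{\operatorname{Exp}}
\newcommand{\Log}{\operatorname{Log}}
\newcommand{\grad}{\operatorname{grad}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\PX}{\mathcal{P}_{\mathcal{X}}}
\newcommand{\E}{\mathbb{E}}
\allowdisplaybreaks

\begin{document}

\title{A One-Round Proof of Logarithmic Regret in Decentralized Online Riemannian Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Cai, Sahinoglu and Shahrampour proved that decentralized online Riemannian gradient descent has $\mathcal{O}(\log T)$ regret for strongly geodesically convex (strongly g-convex) losses under bounded sectional curvature of either sign. We give a short proof of their theorem from classical comparison geometry. First, the consensus step lowers the mean squared distance to the comparator by a multiple of the agents' variance. This decrease pays for the network error of the same round, so disagreement never has to be tracked over time. Next, projection never increases the distance to a feasible point, even under positive curvature, so there is no projection error. The resulting bound has a smaller constant and allows arbitrary initial points. Finally, the same argument covers two-point bandit feedback without smoothed losses.
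\end{abstract}

\section{Introduction}

In decentralized online optimization, $n$ agents each receive a private stream of losses $f_{i,t}$ and communicate over a graph. Their decisions are judged on the average loss $f_t=\frac1n\sum_i f_{i,t}$, relative to the best fixed decision. When decisions lie on a Riemannian manifold, a natural algorithm alternates a projected gradient step with a consensus step computed in the tangent space \cite{ChenSun,SS}. Cai, Sahinoglu and Shahrampour \cite[Thm.~3.2]{CSS} showed that it has $\mathcal{O}(\log T)$ regret for strongly g-convex losses, positive curvature included.

Their proof adds four estimates to the usual telescoping argument. A variance contraction theorem is imported from \cite{SS}. It yields a recursion for the disagreement, which is unrolled into a convolution of past step sizes and summed. A projection-error bound is imported from \cite{Wang}. Lastly, a second argument from \cite{SS} shows that an ``interference'' term created by the consensus step is nonpositive, and that term is dropped. This leads to the following question.

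\begin{tcolorbox}[colback=gray!5,colframe=black!60,sharp corners,boxrule=0.5pt]
\centering\emph{Can the regret be bounded one round at a time, without first proving that the agents approach consensus?}
\end{tcolorbox}

It can, by keeping the interference term. Let $V$ be the variance of the points entering the consensus step and $\eta$ the gradient step size. The interference term is at most $-\gamma V/(2\eta)$, where $\gamma$ is a curvature-adjusted spectral gap. For $L$-Lipschitz losses, the network error of the same round is at most $2L\sqrt V+2L^2\eta$. Whatever the value of $V$,
\begin{equation}\label{eq:young}
2L\sqrt V-\frac{\gamma V}{2\eta}\le\frac{2L^2\eta}{\gamma}.
\end{equation}
What remains is the single-agent telescoping sum.

\textit{Contributions:}
\begin{itemize}
\item \textbf{A short proof of the full theorem.} Theorem~\ref{thm:full} implies \cite[Thm.~3.2]{CSS}, including its constants. The complete proof is in Appendices~\ref{app:proj}--\ref{app:full}. It imports no result on consensus, projections or regret.
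\item \textbf{Fewer ingredients.} The disagreement recursion and the projection-error bound disappear. One inequality for the consensus step, used once, replaces both variance contraction and the interference argument. A common initial point is no longer needed.
\item \textbf{Bandit feedback by the same argument.} One additional bias estimate gives the logarithmic two-point bound (Theorem~\ref{thm:bandit}). Unlike in \cite{CSS}, the dimension does not multiply the inverse spectral gap.
\end{itemize}

\begin{table*}[t]
\caption{Ingredients in proofs of $\mathcal{O}(\log T)$ regret for decentralized Riemannian gradient and proximal methods}
\label{tab:compare}
\centering
\begin{tabular}{lllccc}
\toprule
Reference & Manifold & Local step / consensus & Disagreement recursion & Projection error & Common start\\
\midrule
Cai et al.~\cite{CSS} & bounded curvature & gradient / one step & yes & yes & yes\\
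Cai et al.~\cite{CSS2} & Hadamard & h-subgradient / exact mean & yes & no & yes\\
Hu et al.~\cite[Thm.~2]{Hu} & Hadamard & proximal / exact mean & yes & no & yes\\
This paper & bounded curvature & gradient / one step & no & no & no\\
\bottomrule
\end{tabular}
\end{table*}

\subsection{Related Work}

\textit{(i) Euclidean methods.} The telescoping argument for strongly convex losses is due to Hazan, Agarwal and Kale \cite{HAK}, and a decentralized version appears in \cite{Yan}. Averaging decreases the sum of squared distances to any fixed point by a disagreement term; Nedi\'c and Liu \cite{NL} build their analysis of consensus on this fact. Absorbing an error into a negative quadratic term, as in \eqref{eq:young}, is a standard device in Lyapunov arguments.

\textit{(ii) Riemannian consensus and projections.} We claim no new geometry. Lemma~\ref{lem:cons} is the calculation of Sahinoglu and Shahrampour \cite[Lemma~III.1, Thm.~III.2]{SS}, with an arbitrary reference point in place of the Fr\'echet mean. Passing to the tangent space at the mean is a known technique for nonlinear spectral gaps \cite[Sec.~5]{IN}. Nguyen and Uribe \cite[Eq.~(2)]{NU} give a related inequality for exact Fr\'echet means and use it to keep a potential nonincreasing. The property in Lemma~\ref{lem:proj} is familiar in $\mathrm{CAT}(1)$ spaces; see \cite[Ex.~II.2.6]{BH} and \cite{EF}. Projections in such spaces are treated through strong convexity of the squared distance in \cite[Prop.~2.14]{BBS}, as they are here. We prove both lemmas in full.

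\textit{(iii) Online Riemannian optimization.} Logarithmic regret for one agent is proved in \cite{Wang}. Since \cite{CSS}, curvature-free decentralized bounds have been obtained on Hadamard manifolds, for horospherically convex (h-convex) losses \cite{CSS2} and for proximal updates \cite{Hu}. Those results concern other algorithms, and their proofs retain the disagreement recursion (Table~\ref{tab:compare}). A second algorithm in \cite{Hu} improves the network dependence by exchanging loss functions. What we add is the observation that the decrease produced by consensus makes the recursion unnecessary.

\section{Preliminary}

\subsection{Background on Riemannian Optimization}

Let $\M$ be a complete Riemannian manifold of dimension $k$, with distance $d$, exponential map $\Exp$, logarithm $\Log$ and injectivity radius $r_{\mathrm{inj}}$. We write $\B_u(r)$ for the closed ball of radius $r$ about $u$. If $d(x,u)<r_{\mathrm{inj}}$, the gradient of $\frac12d^2(\cdot,u)$ at $x$ is $-\Log_xu$.

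A set is g-convex if it contains the minimizing geodesic between any two of its points. A differentiable $f$ is $\mu$-strongly g-convex on such a set if, for all $x,u$ in it,
\begin{equation}\label{eq:sc}
\langle\grad f(x),\Log_xu\rangle\le f(u)-f(x)-\tfrac\mu2d^2(x,u).
\end{equation}
For compact $\X$, we let $\PX(z)$ denote any point of $\X$ nearest to $z$.

\subsection{Network Model, Consensus Update, and Regret}

The agents share a feasible set $\X$ and a nonnegative weight matrix $W=[w_{ij}]$. The consensus update with step size $s$ sends $y_1,\dots,y_n\in\X$ to
\begin{equation}\label{eq:cons}
y_i^+=\PX\Big(\Exp_{y_i}\Big(s\sum_{j}w_{ij}\Log_{y_i}y_j\Big)\Big).
\end{equation}
In \cite{CSS} this update is written without $\PX$, and its output is taken to lie in $\X$, where the losses are defined. That convention is explicit in \cite[Rem.~III.5]{SS}; see also \cite[Rem.~5]{NU}. Under it, the projection in \eqref{eq:cons} does nothing and the two algorithms coincide. Including the projection covers the remaining cases at no cost in the proof.

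Agent $i$ plays $x_{i,t}\in\X$ before learning about $f_{i,t}$. With $x^*$ a minimizer of $\sum_{t=1}^Tf_t$ over $\X$, the regret is
\[
\Reg^{\mathrm{full}}(T)=\sum_{t=1}^T\Big(\frac1n\sum_if_t(x_{i,t})-f_t(x^*)\Big).
\]

\subsection{Assumptions}

We work in the setting of \cite{CSS}.

\begin{assum}\label{as:net}
$W$ is symmetric and doubly stochastic, with second largest singular value $\sigma_2<1$.
\end{assum}

\begin{assum}\label{as:geo}
The sectional curvatures of $\M$ lie in $[K_{\min},K_{\max}]$. The set $\X$ is compact and g-convex, with diameter at most $D$. If $K_{\max}>0$, then $D<\frac12\min\{r_{\mathrm{inj}},\pi/\sqrt{K_{\max}}\}$. As in \cite{CSS,SS}, the case $K_{\max}\le0$ refers to a Hadamard manifold, where $r_{\mathrm{inj}}=\infty$ and $D$ is unrestricted.
\end{assum}

\begin{assum}\label{as:loss}
On $\X$, each $f_{i,t}$ is differentiable, $\mu$-strongly g-convex with $\mu>0$, and $L$-Lipschitz, meaning that $\|\grad f_{i,t}\|\le L$.
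\end{assum}

Put $a=D\sqrt{\max\{-K_{\min},0\}}$, $c=D\sqrt{\max\{K_{\max},0\}}$, and
\[
C_1=a\coth a,\qquad C_2=c\cot c,\qquad \Lambda=c/\sin c,
\]
each read as $1$ at zero. Thus $0<C_2\le1$ and $C_1,\Lambda\ge1$.

We use three classical comparison inequalities. Under Assumption~\ref{as:geo}, every ball $\B_u(D)$ is g-convex by Whitehead's theorem \cite[Ch.~5]{CE}. For $x,y\in\B_u(D)$ and $v\in T_x\M$,
\begin{align}
d^2(\Exp_xv,u)&\le d^2(x,u)-2\langle v,\Log_xu\rangle\notag\\
&\qquad+C_1\|v\|^2,\tag{G1}\label{G1}\\
d^2(y,u)&\ge d^2(x,u)-2\langle\Log_xy,\Log_xu\rangle\notag\\
&\qquad+C_2d^2(x,y),\tag{G2}\label{G2}\\
\|\Log_ux-\Log_uy\|&\le\Lambda\,d(x,y).\tag{G3}\label{G3}
\end{align}
Inequality \eqref{G1} is Toponogov's hinge theorem \cite[Ch.~2]{CE} in the form of \cite[Lemma~5]{ZS}. By Hessian comparison \cite{Petersen}, the Hessian of $\frac12d^2(\cdot,u)$ on $\B_u(D)$ has eigenvalues in $[C_2,C_1]$, so Taylor's formula gives \eqref{G2}. By Rauch's theorem \cite[Ch.~1]{CE}, the differential of $\Log_u$ has norm at most $\Lambda$ on $\B_u(D)$, which gives \eqref{G3}. Note that $\X\subseteq\B_u(D)$ whenever $u\in\X$.

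\section{Decentralized Online Riemannian Optimization: Full Information Feedback}

With $g_{i,t}=\grad f_{i,t}(x_{i,t})$, the algorithm is
\begin{align}
y_{i,t+1}&=\PX\big(\Exp_{x_{i,t}}(-\eta_tg_{i,t})\big),\tag{I}\label{I}\\
x_{i,t+1}&=y_{i,t+1}^+,\tag{II}\label{II}
\end{align}
where \eqref{II} is the update \eqref{eq:cons}. Throughout, we set
\[
s=\frac{C_2}{2C_1},\qquad \gamma=\frac{C_2^2(1-\sigma_2)}{2C_1\Lambda^2}\in\Big(0,\frac12\Big].
\]

\textit{(a) Projection:} Under positive curvature, $\PX$ can increase the distance between two points. A regret proof only needs the case in which one of the two is feasible, and in that case it cannot.

\begin{lem}[Projection]\label{lem:proj}
Under Assumption~\ref{as:geo}, $d(\PX(z),u)\le d(z,u)$ for all $z\in\M$ and $u\in\X$.
\end{lem}

\textit{(b) Consensus:} In mean square, the consensus update brings the agents closer to every feasible point, by an amount proportional to their variance.

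\begin{lem}[Consensus decrease]\label{lem:cons}
Let Assumptions~\ref{as:net} and~\ref{as:geo} hold. Given $y_1,\dots,y_n\in\X$, let $m$ minimize $\frac1n\sum_id^2(y_i,\cdot)$ over $\X$, and let $V$ be the minimum value. Then, for every $u\in\X$,
\[
\frac1n\sum_id^2(y_i^+,u)+\gamma V\le\frac1n\sum_id^2(y_i,u).
\]
\end{lem}

Applying this lemma at $u=x^*$ and using \eqref{eq:young} gives the main result.

\begin{thm}\label{thm:full}
Let Assumptions~\ref{as:net}--\ref{as:loss} hold. From any initial points $x_{i,1}\in\X$, Steps \eqref{I} and \eqref{II} with $\eta_t=(\mu t+L/D)^{-1}$ satisfy
\[
\Reg^{\mathrm{full}}(T)\le\frac{AL^2}{\mu}\log\Big(1+\frac{T\mu D}{L}\Big)+\frac{DL}{2}
\]
for all $T\ge1$, where $A=C_1/2+2+2/\gamma$.
\end{thm}

\begin{rem}
The bound in \cite[Thm.~3.2]{CSS} is $R_1\log(1+T\mu D/L)+DL/2$, for the same $\eta_t$ and $s$ and a common initial point. Appendix~\ref{app:const} checks that $AL^2/\mu<R_1$, so Theorem~\ref{thm:full} contains that result.
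\end{rem}

\begin{rem}
The proof uses no upper bound on $\eta_t$. The shift $L/D$, which serves in \cite{CSS} to control the projection error, is therefore optional. With $\eta_t=1/(\mu t)$ and $1/\eta_0=0$, the same proof gives the bound $AL^2(1+\log T)/\mu$.
\end{rem}

\section{Decentralized Online Riemannian Optimization: Two-Point Bandit Feedback}

Now let the losses be fixed in advance and accessible only through their values. Agent $i$ draws a fresh uniform unit vector $e\in T_{x_{i,t}}\M$, queries $x_{i,t,1}=\Exp_{x_{i,t}}(\delta e)$ and $x_{i,t,2}=\Exp_{x_{i,t}}(-\delta e)$, and sets
\begin{equation}\label{eq:est}
g_{i,t}=\frac{k}{2\delta}\big(f_{i,t}(x_{i,t,1})-f_{i,t}(x_{i,t,2})\big)e.
\end{equation}
Thus $\|g_{i,t}\|\le kL$. The regret $\Reg^{\mathrm{bandit}}(T)$ charges the mean of $f_t$ at the two queries in place of $f_t(x_{i,t})$.

To keep the queries feasible, \cite{CSS,SS} assume that $\B_p(r)\subseteq\X$ for some $p$ and $r>0$. They define $(1-\tau)\X=\{\Exp_p((1-\tau)\Log_px):x\in\X\}$ and replace \eqref{I} by
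\begin{equation}
y_{i,t+1}=\mathcal{P}_{(1-\tau)\X}\big(\PX(\Exp_{x_{i,t}}(-\eta_tg_{i,t}))\big).\tag{I$'$}\label{Ib}
\end{equation}
Here $\tau=\delta\theta/r$ for a geometric constant $\theta$. Like those papers, we take this algorithm to be well defined, and we use nothing else about $\theta$.

\begin{assum}\label{as:query}
We have $\tau\le1$, and all possible queries are feasible: $\B_{x_{i,t}}(\delta)\subseteq\X$ for all $i,t$.
\end{assum}

In expectation, the estimator satisfies \eqref{eq:sc} for the original loss up to $\mathcal{O}(\delta)$. Put $\kappa=\max\{|K_{\min}|,|K_{\max}|\}$ and $\beta=C_1+D(\cosh\sqrt\kappa-1)$.

\begin{lem}[Bias]\label{lem:bias}
Let Assumption~\ref{as:geo} hold, let $f$ be as in Assumption~\ref{as:loss}, and let $\B_x(\delta)\subseteq\X$ with $0<\delta\le1$. For every $u\in\X$, the estimator $g$ in \eqref{eq:est}, formed from $f$ at $x$, satisfies
\[
\langle\E g,\Log_xu\rangle\le f(u)-f(x)-\tfrac\mu2d^2(x,u)+\beta L\delta.
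\]
\end{lem}

\begin{thm}\label{thm:bandit}
Let Assumptions~\ref{as:net}--\ref{as:loss} and~\ref{as:query} hold. Steps \eqref{Ib} and \eqref{II} with $\eta_t=(\mu t+kL/D)^{-1}$ and $\delta=T^{-2}$ satisfy
\[
\E\big[\Reg^{\mathrm{bandit}}(T)\big]\le\frac{A'L^2}{\mu}\log\Big(1+\frac{T\mu D}{kL}\Big)+B',
\]
where $A'=C_1k^2/2+2k+2/\gamma$ and
\[
B'=\frac{kLD}{2}+(1+\beta)L+\frac{\theta D}{r}\big((k+2)L+\mu D\big).
\]
\end{thm}

This is the guarantee of \cite[Thm.~4.5]{CSS} with a smaller coefficient of the logarithm (Appendix~\ref{app:const}). The additive constant $B'$ differs from the one there, and we do not claim that it is always smaller.

\section{Conclusion, Limitations, and Future Work}

The logarithmic regret bound follows from a single inequality for each round, in which the decrease produced by consensus cancels the cost of disagreement. The argument controls regret averaged over the agents and does not bound the disagreement at a given time. It also keeps the $(1-\sigma_2)^{-1}$ dependence of \cite{CSS}. It would be interesting to know whether a similar cancellation holds for accelerated consensus under positive curvature.

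\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:proj}}\label{app:proj}

Let $y=\PX(z)$. Since $d(y,u)\le D$, we may assume $d(z,u)\le D$. Then $y,z\in\B_u(D)$ and $d(z,y)\le d(z,u)<r_{\mathrm{inj}}$. The geodesic from $y$ to $u$ lies in $\X$, on which $y$ minimizes $d^2(z,\cdot)$. Hence $\langle\Log_yz,\Log_yu\rangle\le0$, and \eqref{G2} gives $d^2(z,u)\ge d^2(y,u)$. \hfill$\square$

\subsection{Proof of Lemma~\ref{lem:cons}}\label{app:cons}

Put $v_i=\sum_jw_{ij}\Log_{y_i}y_j$ and $E_i=\sum_jw_{ij}d^2(y_i,y_j)$, so that $\|v_i\|^2\le E_i$ by Jensen's inequality. Lemma~\ref{lem:proj} and \eqref{G1} give
\[
d^2(y_i^+,u)\le d^2(y_i,u)-2s\langle v_i,\Log_{y_i}u\rangle+s^2C_1E_i.
\]
Averaging \eqref{G2} for the pairs $(y_i,y_j)$ with weights $w_{ij}$ gives
\[
-2\langle v_i,\Log_{y_i}u\rangle\le\sum_jw_{ij}d^2(y_j,u)-d^2(y_i,u)-C_2E_i.
\]
The first two terms on the right cancel when summed over $i$, because the columns of $W$ sum to one. As $sC_2-s^2C_1=C_2^2/(4C_1)$, we obtain
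\begin{equation}\label{eq:energy}
\sum_id^2(y_i^+,u)\le\sum_id^2(y_i,u)-\frac{C_2^2}{4C_1}\sum_iE_i.
\end{equation}

Now let $\xi_i=\Log_my_i$, so that $\sum_i\|\xi_i\|^2=nV$. Minimality of $m$ along the geodesic toward $y_j$ gives $\langle\sum_i\xi_i,\xi_j\rangle\le0$. Summing over $j$ shows that $\sum_i\xi_i=0$, and hence $\sum_{i,j}w_{ij}\langle\xi_i,\xi_j\rangle\le\sigma_2nV$. By \eqref{G3},
\[
\Lambda^2\sum_iE_i\ge\sum_{i,j}w_{ij}\|\xi_i-\xi_j\|^2\ge2(1-\sigma_2)nV.
\]
Substitute this into \eqref{eq:energy} and divide by $n$. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:full}}\label{app:full}

Let $\eta_0=D/L$, so that $1/\eta_t-\mu=1/\eta_{t-1}$ for $t\ge1$, and define
\[
\Phi_t=\frac1n\sum_id^2(x_{i,t},x^*),\qquad
\Delta_t=\frac{\Phi_t}{2\eta_{t-1}}-\frac{\Phi_{t+1}}{2\eta_t}.
\]
Fix $t$ and write $x_i,y_i,g_i$ for $x_{i,t},y_{i,t+1},g_{i,t}$. Let $m$ and $V$ be as in Lemma~\ref{lem:cons} for the points $y_i$.

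\subsubsection*{Optimization error}
Lemma~\ref{lem:cons}, followed by Lemma~\ref{lem:proj} and \eqref{G1}, gives
\begin{equation}\label{eq:step}
\Phi_{t+1}+\gamma V\le\Phi_t+\frac{2\eta_t}{n}\sum_i\langle g_i,\Log_{x_i}x^*\rangle+C_1L^2\eta_t^2.
\end{equation}
Bounding the inner products by \eqref{eq:sc} and dividing by $2\eta_t$, we get
\begin{equation}\label{eq:opt}
\frac1n\sum_if_{i,t}(x_i)-f_t(x^*)\le\Delta_t+\frac{C_1L^2\eta_t}{2}-\frac{\gamma V}{2\eta_t}.
\end{equation}

\subsubsection*{Network error}
The functions $f_t-f_{i,t}$ are $2L$-Lipschitz, and their values at $m$ sum to zero. Lemma~\ref{lem:proj} with $u=x_i$ gives $d(x_i,y_i)\le L\eta_t$. By the triangle and Cauchy--Schwarz inequalities,
\begin{align}
\frac1n\sum_i(f_t-f_{i,t})(x_i)&\le\frac{2L}{n}\sum_id(x_i,m)\notag\\
&\le2L^2\eta_t+2L\sqrt V.\label{eq:net}
\end{align}

\subsubsection*{Conclusion}
Add \eqref{eq:opt} and \eqref{eq:net}, and eliminate $V$ by the AM--GM inequality \eqref{eq:young}:
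\[
\frac1n\sum_if_t(x_{i,t})-f_t(x^*)\le\Delta_t+AL^2\eta_t.
\]
Now sum over $t$. The first terms telescope to at most $\Phi_1/(2\eta_0)\le DL/2$, and
\[
\sum_{t=1}^T\eta_t\le\int_0^T\frac{\mathrm{d}t}{\mu t+L/D}=\frac1\mu\log\Big(1+\frac{T\mu D}{L}\Big).
\]
This proves the theorem. \hfill$\square$

\subsection{Proof of Lemma~\ref{lem:bias}}

Let $b$ be uniform in the ball of radius $\delta$ in $T_x\M$. Put $x_b=\Exp_xb$, $v=\Log_xu$ and $v_b=(\mathrm{d}\Exp_x)_b[v]$. As in \cite{FKM,ADX}, the divergence theorem applied to $f\circ\Exp_x$ gives
\begin{equation}\label{eq:stokes}
\langle\E g,v\rangle=\E\langle\grad f(x_b),v_b\rangle.
\end{equation}

We claim that $\|v_b-\Log_{x_b}u\|\le\beta\delta$. Identify the tangent spaces along $\lambda\mapsto\Exp_x(\lambda b)$, $0\le\lambda\le1$, by parallel transport. The Hessian of $\frac12d^2(\cdot,u)$ has norm at most $C_1$ on $\X$, so $\|\Log_{x_b}u-v\|\le C_1\delta$. Moreover, $v_b=J(1)$ for the Jacobi field with $J(0)=0$ and $J'(0)=v$, which satisfies $\|J''\|\le\kappa\delta^2\|J\|$. Iterating this bound in $J(\lambda)-\lambda v=\int_0^\lambda(\lambda-\nu)J''(\nu)\,\mathrm{d}\nu$ yields
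\[
\|v_b-v\|\le\|v\|\sum_{j\ge1}\frac{(\kappa\delta^2)^j}{(2j+1)!}\le\delta D(\cosh\sqrt\kappa-1),
\]
where we used $\delta\le1$. This proves the claim.

Let $F=f+\frac\mu2d^2(\cdot,u)$. By \eqref{eq:stokes}, the claim, and \eqref{eq:sc} at $x_b$,
\[
\langle\E g,v\rangle\le f(u)-\E F(x_b)+\beta L\delta.
\]
Since $F$ is g-convex on $\X$, we have $F(x_b)+F(x_{-b})\ge2F(x)$. The law of $b$ is symmetric, so $\E F(x_b)\ge F(x)$. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:bandit}}

Keep the notation of Appendix~\ref{app:full}, now with $\eta_0=D/(kL)$. Every $q\in\X$ is within $\tau D$ of $\Exp_p((1-\tau)\Log_pq)$. The outer projection in \eqref{Ib} therefore moves a point by at most $\tau D$. It stays in $\X$, so it increases the squared distance to $x^*$ by at most $2\tau D^2$.

Consequently, \eqref{eq:step} holds with last term $C_1k^2L^2\eta_t^2+2\tau D^2$. Also $d(x_i,y_i)\le kL\eta_t+\tau D$, so \eqref{eq:net} holds with right side $2kL^2\eta_t+2L\tau D+2L\sqrt V$.

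Take expectations in these two inequalities. In place of \eqref{eq:sc}, apply Lemma~\ref{lem:bias} conditionally on the earlier rounds; this is valid because $x^*$ is deterministic. Inequality \eqref{eq:young} holds for every outcome and again eliminates $V$. Charging the queries in place of $x_i$ adds at most $L\delta$. The expected regret of round $t$ is thus at most
\[
\E\Delta_t+A'L^2\eta_t+(1+\beta)L\delta+\tau D\Big(2L+\frac{D}{\eta_t}\Big).
\]
Sum over $t$, using $\tau=\delta\theta/r$, $\delta T\le1$, $\sum_t\Delta_t\le kLD/2$, and
\[
\sum_{t=1}^T\eta_t\le\frac1\mu\log\Big(1+\frac{T\mu D}{kL}\Big),\qquad
\delta\sum_{t=1}^T\frac1{\eta_t}\le\mu+\frac{kL}{D}.
\]
This gives the stated bound. \hfill$\square$

\subsection{Constant Terms}\label{app:const}

Our $C_1$ and $C_2$ are those of \cite{CSS}. The coefficients of the logarithm there are
\begin{align*}
R_1&=\frac{L^2}{\mu}\Big(\frac{C_1+C_7}{2}+\frac{4}{1-\rho}\Big),\\
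R_1'&=\frac{L^2}{\mu}\Big(\frac{(C_1+C_7)k^2}{2}+\frac{16C_8k}{1-\rho}\Big),
\end{align*}
where $C_7\ge0$ accounts for projection, $C_8\ge1$ accounts for smoothing, and
\[
1-\rho=\frac{C_2^2(1-\sigma_2)}{2C_1(1+C_3D^2)^2}.
\]
If $K_{\max}>0$, the definition of $C_3$ in \cite{CSS} reads $C_3D^2=(\kappa/K_{\max})(\Lambda-1)\ge\Lambda-1$. Otherwise $C_3=\kappa/6$ and $\Lambda=1$. In both cases $1+C_3D^2\ge\Lambda$, so $1-\rho\le\gamma\le\frac12$. Therefore
\[
2+\frac2\gamma\le\frac{3}{1-\rho},\qquad 2k+\frac2\gamma\le\frac{3k}{1-\rho},
\]
which gives $AL^2/\mu<R_1$ and $A'L^2/\mu<R_1'$.

\end{document}
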